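\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zt}{\widetilde{\mathcal{Z}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Matrix smoothing and the optimal estimation of geodesic distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel of a latent position graph induces a geodesic distance between the nodes, and for many kernels this is the true latent distance. We determine how accurately it can be estimated when the kernel, the positions and their distribution are all unknown. For kernels with $s>2$ derivatives on a latent space of dimension $d\geq2$, we find the minimax rate at every sparsity down to logarithmic degree, exactly if $s\geq4$ and up to logarithms otherwise. It is attained in polynomial time, also for indefinite kernels of infinite rank, by smoothing the adjacency matrix over a spectral embedding before computing shortest paths. If $s\geq d+7/2$, the rate does not depend on $d$ and nothing is lost by not knowing the kernel. For dense graphs this threshold is sharp.
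\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $Z_1,\ldots,Z_n$ are unobserved, independent draws from a distribution $\mu$ on a $d$-dimensional space $\Z$, and that the data are the adjacency matrix of a graph with conditionally independent edges,
\begin{equation}\label{eq:model}
\mat A^{ij}\sim\mathrm{Bernoulli}\{\rho f(Z_i,Z_j)\},\qquad 1\leq i<j\leq n .
\end{equation}
Here $f$ is an unknown symmetric kernel and $\rho\in(0,1]$ controls sparsity. The kernel defines a Riemannian metric,
\[
\mat H_z^{kl}=\left.\frac{\partial^2f}{\partial x^{(k)}\partial y^{(l)}}\right|_{(z,z)},
\]
and we write $\mat D^{ij}$ for the distance between $Z_i$ and $Z_j$ in this metric.

Whiteley, Gray and Rubin-Delanchy \cite{WGR} proved that, for nonnegative-definite $f$, $\mat D^{ij}$ is geodesic distance in the manifold around which spectral embeddings concentrate. They also showed that for translation-invariant, inner-product and additive kernels it determines the $Z_i$ up to simple transformations. This explains why spectral embedding followed by Isomap \cite{isomap} can find latent positions without knowing $f$. Their theorems concern the noiseless manifold, and their conclusion raises three statistical issues: sparsity, indefinite kernels, and whether much could be gained by coupling the two steps more closely.

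We ask how well $\mat D$ can be estimated by any method. For kernels of H\"older smoothness $s>2$ and for $d\geq2$, the minimax error, measured by the worst pair of nodes, is
\begin{equation}\label{eq:rate}
r_n=\left(\frac{\log n}{n\rho}\right)^{\min\{1,\,s-2\}/2}
+\left(\frac{\log n}{n^2\rho}\right)^{(s-2)/(2s+2d-\beta)},
\qquad \beta=\min\Bigl\{1,\frac{s-2}{2}\Bigr\}.
\end{equation}
This holds up to constants if $s\geq4$, and up to logarithmic factors if $s<4$. The first term depends on the typical degree and reflects uncertainty about the positions. The second depends on the number of edges and reflects uncertainty about the kernel. Its exponent changes at $s=4$, below which a shortest path can hide among a very large number of nearly straight competitors. A polynomial-time estimator attains $r_n$, whereas discarding the eigenvalues below the noise level can incur a bias of much larger order.

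Earlier guarantees for latent distances rely on a particular form of $f$. Examples are inner-product kernels on a sphere \cite{araya}, affinities which decrease with distance on a circle \cite{GIV}, and the Euclidean inner product, for which Trosset and Priebe \cite{TP} prove convergence of Isomap after spectral embedding. On general manifolds and metric spaces, \cite{FILN,HJM1,HJM2,HJM3} take the mean of $\mat A^{ij}$ to be a monotone function of distance, and \cite{HJM2} obtains errors below the spacing $n^{-1/d}$ of the sample. Those works need less smoothness than we do, but in their models the mean of an entry reports a distance directly. In \eqref{eq:model}, distance is encoded only in second derivatives on the diagonal.

For general kernels, rates are known for the edge probabilities \cite{GLZ,xu} and the feature vectors \cite{lei}, in averaged norms which do not control path-lengths. The geometric theory has been developed in \cite{RD,WGR2,SWR1}, and local spectral embedding in \cite{SWR2}. Optimal rates for geodesic distance are known when points of the manifold are observed exactly \cite{ABL}.

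{\bf Contribution and precursors.} We know of no earlier minimax result for $\mat D$. Our upper bound rests on two observations. First, errors in the estimated positions distort the estimated metric mainly by a change of coordinates, which geodesic distance does not see. Second, noise in the metric averages out along a shortest path, even though that path is chosen using the noise. The estimator is assembled from familiar parts, including out-of-sample spectral embedding \cite{TPP} and moving least squares \cite{LS}. One of our three lower bounds adapts the hidden-trail argument of Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{maze}, with unpredictable paths of the kind constructed in \cite{BPP,HM}.

\section{Proposed method and its rationale}\label{sec:method}

Only the product $\rho f$ is identifiable, so we fix the scale by treating $\rho$ as known. The method uses two small constants $\theta,R$ and three large constants $C_1,C_2,C_3$. Put
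\begin{equation}\label{eq:tuning}
\begin{gathered}
\alpha=s-2,\qquad \sigma=\Bigl(\frac{\log n}{n\rho}\Bigr)^{1/2},\qquad
h=\max\Bigl\{C_1\sigma,\Bigl(\frac{\log n}{n^2\rho}\Bigr)^{1/(2s+2d-\beta)}\Bigr\},\\
\nu=nh^d,\qquad \epsilon=h^\alpha+\sigma ,
\end{gathered}
\end{equation}
so that $\epsilon$ has the same order as $r_n$. Divide the nodes into three groups of nearly equal size. Call one of them $V_0$, with $m=|V_0|$, and let $V_1$ be the union of the other two. We estimate $\mat D^{ij}$ for $i,j\in V_1$. Letting each group serve as $V_0$ in turn covers all pairs.

\subsection{Spectral embedding, as a source of coordinates}

Let $\mat A_0$ be the block of $\mat A$ indexed by $V_0$. Let the columns of $\mat V\in\R^{m\times p}$ be its orthonormal eigenvectors with eigenvalues of magnitude at least $2\theta m\rho$. Form $\mat W$, with rows $W_j$, by setting to zero the entries of $\sqrt m\,\mat V$ whose magnitude exceeds $\theta^{-2}$. Define
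\begin{equation}\label{eq:embed}
\hat X_i=\frac1{m\rho}\sum_{j\in V_0}\mat A^{ij}W_j\quad(i\in V_1),
\qquad
\psi(z)=\frac1m\sum_{j\in V_0}f(z,Z_j)W_j .
\end{equation}
The dimension $p$ stays bounded, so $\psi$ need not resemble the feature map. We only need it to be a smooth embedding of $\Z$, with $\hat X_i=\psi(Z_i)+O(\sigma)$.

Choose a maximal $R/8$-separated set of centres among the $\hat X_i$. Each centre $o$ defines a \emph{chart}, as follows. Let $I=\{i\in V_1:\|\hat X_i-o\|\leq R\}$, and let the rows of $\Pi\in\R^{d\times p}$ be $d$ leading orthonormal eigenvectors of $\sum_{i\in I}(\hat X_i-o)(\hat X_i-o)^\top$. Set
\[
\hat U_i=\Pi(\hat X_i-o),\qquad
\Omega=\bigl\{u\in\R^d:\|u\|\leq R/2,\ \min_{i\in I}\|u-\hat U_i\|\leq h\bigr\}.
\]
Dependence on the chart is left out of the notation.

\subsection{Smoothing, as estimating $\mat H_z$}

Let $P(v)$ be the vector of monomials in $v\in\R^d$ of degree at most $\lceil s\rceil$. Fix a smooth $K\geq0$ which equals $1$ on the ball $B(0,4)$ and vanishes outside $B(0,5)$. With $v_i=(\hat U_i-u)/h$, the moving least squares weights are
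\[
w_i(u)=\nu^{-1}K(v_i)P(0)^\top\mat M(u)^{-1}P(v_i),\qquad
\mat M(u)=\nu^{-1}\sum_{i\in I}K(v_i)P(v_i)P(v_i)^\top .
\]
They satisfy $\sum_iw_i(u)Q(\hat U_i)=Q(u)$ for every polynomial $Q$ of degree at most $\lceil s\rceil$.

Fill in each missing entry $\mat A^{ii}$ with the average of $\mat A^{jk}$ over distinct $j,k\in V_1$ for which $\hat X_j$ and $\hat X_k$ are within $h$ of $\hat X_i$. The smoothed kernel is $\rho^{-1}\sum_{i,j}\mat A^{ij}w_i(u)w_j(u')$. Its metric, and the smoothed embedding, are
\begin{equation}\label{eq:Hhat}
\hat{\mat H}_u=\rho^{-1}\sum_{i,j\in I}\mat A^{ij}\,\nabla w_i(u)\nabla w_j(u)^\top,
\qquad
\hat\psi(u)=\sum_{i\in I}w_i(u)\hat X_i .
\end{equation}
Errors of size $\sigma$ in the coordinates can bias $\hat{\mat H}$ by as much as $\sigma/h$, which need not even tend to zero. However, \eqref{eq:Hhat} uses exact gradients of the same weights for rows and columns. As a result, the bias amounts to a reparametrisation which moves points by only $O(\sigma)$ (Lemma~\ref{lem:coords}).

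\subsection{Shortest paths, as estimating $\mat D^{ij}$}

A \emph{route} from $i$ to $j$ is a nonempty finite sequence of Lipschitz paths, each in the set $\Omega$ of some chart, whose images under the respective maps $\hat\psi$ lead from $\hat X_i$ to $\hat X_j$ with gaps of at most $C_2\epsilon$. Gaps are allowed between successive paths and at both ends. The \emph{cost} of the route is the total $\hat{\mat H}$-length of its paths, plus $C_3\epsilon$ for each path.

\begin{algorithm}[H]
\caption{Geodesic distance of the smoothed kernel}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{input} adjacency matrix $\mat A$
\State Compute the points $\hat X_i$ in \eqref{eq:embed} and cover them with charts
\State In each chart compute $\hat{\mat H}$ and $\hat\psi$ from \eqref{eq:Hhat}
\State Let $\hat{\mat D}^{ij}$ be the infimum of the costs of routes from $i$ to $j$
\Statex \textbf{return} $\hat{\mat D}$, or the zero matrix if a step is undefined
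\end{algorithmic}
\end{algorithm}

Step 3 can be carried out on a grid of polynomial size. To see why it is accurate, suppose that the noise in $\hat{\mat H}$ has size $\xi$ and correlation length $h$. Along a fixed path it averages to $\xi\sqrt h$. A path which may change course after each length $\ell$ can collect noise $\xi\sqrt{h/\ell}$, but pays $(h/\ell)^2$ for its detours. This balance, familiar from elastic lines in weak disorder, produces the exponent $\beta$. Lemma~\ref{lem:shortcut} gives the rigorous bound.

\section{Theory}

\subsection{Setup and assumptions}

Fix $d\geq2$, $s>2$ and $\Lambda\geq1$. The latent space is of one of two kinds:
\begin{enumerate}
\item[(a)] $\Z=\Zt$ is a compact, connected, smooth $d$-dimensional submanifold of a Euclidean space, without boundary;
\item[(b)] $\Z\subset\R^d$ is compact and convex, has nonempty interior, and lies in the interior of a compact convex set $\Zt$.
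\end{enumerate}
The $C^s$ norm bounds the derivatives of order less than $s$, together with the H\"older constant of exponent $s+1-\lceil s\rceil$ of the highest of them. In case (a) it is computed in a fixed finite atlas, and $\mat H_z$ acts on the tangent space. Let $D(x,y)$ be the infimum of $\int\langle\dot\eta_t,\mat H_{\eta_t}\dot\eta_t\rangle^{1/2}\dd t$ over Lipschitz paths $\eta$ in $\Zt$ from $x$ to $y$, and let $\mat D^{ij}=D(Z_i,Z_j)$.

\begin{assumption}\label{a:density}
$\mu$ has a density between $\Lambda^{-1}$ and $\Lambda$ with respect to volume on $\Z$.
\end{assumption}
\begin{assumption}\label{a:smooth}
$f:\Zt\times\Zt\to\R$ is symmetric, maps $\Z\times\Z$ into $[0,1]$, and satisfies $\|f\|_{C^s}\leq\Lambda$ and $\mat H_z\succeq\Lambda^{-1}\mat I$ for all $z\in\Zt$.
\end{assumption}
\begin{assumption}\label{a:sep}
$\max_{z\in\Z}|f(x,z)-f(y,z)|\geq\Lambda^{-1}\|x-y\|$ for all $x,y\in\Z$.
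\end{assumption}
\begin{assumption}\label{a:convex}
For $x,y\in\Z$, the infimum defining $D(x,y)$ is attained by a path in $\Z$.
\end{assumption}

Write $\mathcal F$ for the class of pairs $(f,\mu)$ satisfying these assumptions. Apart from requiring $s>2$, Assumptions~\ref{a:smooth} and~\ref{a:sep} are quantitative forms of the two assumptions in \cite{WGR}. Assumption~\ref{a:convex} is automatic in case (a), and holds for all three families of kernels studied there. We do not require $f$ to be nonnegative definite, and we place no condition on its rank or eigenvalues.

\subsection{The minimax rate}

\begin{thm}\label{thm:upper}
There are tuning constants and a constant $C$, depending only on $(\Z,\Zt,s,\Lambda)$, such that for all $n\geq C$, all $\rho\in[C\log n/n,1]$ and all $(f,\mu)\in\mathcal F$, Algorithm~\ref{alg} satisfies
\[
\mathbb P\Bigl(\max_{i,j}|\hat{\mat D}^{ij}-\mat D^{ij}|\leq Cr_n\Bigr)\geq1-n^{-1}.
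\]
The same holds for a discretisation which runs in time polynomial in $n$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $\Lambda$ be sufficiently large given $(\Z,\Zt,s)$. Put $\underline r_n=r_n$ if $s\geq4$, and $\underline r_n=r_n/\log^3n$ if $s<4$. There is $c>0$ such that for all large $n$, all $\rho\in[\log n/n,1]$ and every estimator $\hat{\mat D}$,
\[
\sup_{(f,\mu)\in\mathcal F}\mathbb P\Bigl(\max_{i,j}|\hat{\mat D}^{ij}-\mat D^{ij}|\geq c\,\underline r_n\Bigr)\geq c .
\]
The supremum may be restricted to nonnegative-definite kernels and a single distribution $\mu$.
\end{thm}

Both theorems are proved in the appendix. The lower bound has three separate causes. An error of order $\sigma$ is unavoidable even if the kernel is known. The second term of \eqref{eq:rate} is unavoidable even if the positions are known. The term $\sigma^{s-2}$, for $s<3$, arises because neither is known: oscillations of $f$ on a scale finer than $\sigma$ lengthen paths but leave the law of the graph almost unchanged.

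\subsection{Recovering latent positions}

If $s\geq d+7/2$, the second exponent in \eqref{eq:rate} is at least $1/4$. Since $\log n/(n^2\rho)\leq\sigma^4$, we then have
\[
r_n\asymp\sqrt{\frac{\log n}{n\rho}}
\]
at every sparsity. For $\rho=1$ and $s<d+7/2$, the rate is polynomially slower than this.

{\bf Inner-product kernels.} If $\Z$ is the unit sphere and $f(x,y)=g(\langle x,y\rangle)$, then $\mat D^{ij}=g'(1)^{1/2}\arccos\langle Z_i,Z_j\rangle$ \cite[Prop.~2]{WGR}. Theorem~\ref{thm:upper} therefore recovers all latent angles up to a common scale.

{\bf Translation-invariant and additive kernels.} If $f(x,y)=g(x-y)$ on a convex set, then $D(x,y)=\|\Phi(x)-\Phi(y)\|$ with $\Phi$ linear. If $f$ is a sum of kernels of the individual coordinates on a box, the same holds with $\Phi$ increasing in each coordinate \cite[Props.~1 and~3]{WGR}. These calculations use only the form of $\mat H_z$, so they also apply to indefinite kernels.

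\begin{prop}\label{prop:positions}
In the setting of Theorem~\ref{thm:upper}, case (b), suppose that $D(x,y)=\|\Phi(x)-\Phi(y)\|$ on $\Z$ for some $\Phi:\Z\to\R^d$. Let $\hat Z_1,\ldots,\hat Z_n\in\R^d$ be obtained from $\hat{\mat D}$ by classical multidimensional scaling. With probability at least $1-2/n$, there are an orthogonal $\mat Q$ and a vector $b$ such that
$\max_i\|\mat Q\hat Z_i+b-\Phi(Z_i)\|\leq Cr_n$.
\end{prop}

\subsection{The cost of truncating the spectrum}

The noise in $\mat A/(n\rho)$ has operator norm of order $(n\rho)^{-1/2}$, so this is the natural level at which to truncate a factorisation. The eigenvalues below it can carry a substantial part of the geometry.

\begin{prop}\label{prop:truncation}
Let $\Lambda$ be as in Theorem~\ref{thm:lower}. For every small $\tau>0$, $\mathcal F$ contains two nonnegative-definite kernels, with the same $\mu$, whose integral operators have the same eigenvalues and eigenspaces above $\tau$, but whose distances differ by at least $c\tau^{(s-2)/(s+d)}$ on a set of pairs of probability at least $c$.
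\end{prop}

Thus exact knowledge of the truncated kernel still leaves a worst-case error of order at least $(n\rho)^{-(s-2)/(2s+2d)}$. For dense graphs with $d=2$, and ignoring logarithms, the comparison is:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $s=3$ & $s=4$ & $s=11/2$\\
\midrule
Lower bound on the bias of truncation & $n^{-1/10}$ & $n^{-1/6}$ & $n^{-7/30}$\\
Algorithm~\ref{alg}, and the minimax rate & $n^{-4/19}$ & $n^{-4/11}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

A graph determines the geodesic distance of its kernel to the accuracy \eqref{eq:rate}, and essentially no better. To reach that accuracy, the factorisation should supply coordinates, and lengths should then be read from the matrix itself. This confirms, in the minimax sense, the suggestion in \cite{WGR} that the two steps are worth combining.

Some questions remain open. For $s<4$ the bounds differ by logarithmic factors. Curves offer no choice of path and need separate treatment, as do latent spaces whose boundary obstructs shortest paths. The tuning constants depend on the class $\mathcal F$, and we have neither chosen them from data nor tested the method numerically. Within a restricted family of kernels, the second term of \eqref{eq:rate} may be improvable.

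\appendix
\section{Proofs}

Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(\Z,\Zt,s,\Lambda)$. ``With high probability'' means with probability at least $1-n^{-A}$, where $A$ can be made any fixed number by adjusting the constants.

We use two facts about $\Z$. For $z\in\Z$ and $t\leq1$, the set $\Z\cap B(z,t)$ contains a ball of $\Zt$ of radius $ct$. In case (b) this follows by shrinking a fixed interior ball towards $z$. Also, Chernoff's bound and a covering argument give, with high probability,
\begin{equation}\label{eq:counts}
cnt^d\leq\#\{i\in V_k:\|Z_i-z\|\leq t\}\leq Cnt^d
\qquad(k=0,1;\ z\in\Z;\ n^{-1/(d+1)}\leq t\leq1).
\end{equation}

\subsection{Supporting results and proof of Theorem~\ref{thm:upper}}

The tuning constants are chosen in the order $\theta,R,C_1,C_2,C_3$. The lower bounds on $n$ and $n\rho/\log n$ are chosen last, so that $h$ and $\epsilon$ are as small as required. We work on the event \eqref{eq:counts}. Since $2s+2d-\beta>2d+4$, we have $h\geq n^{-1/(d+2)}$, so \eqref{eq:counts} applies at any fixed multiple of $h$.

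\begin{lem}\label{lem:embed}
With high probability, $p\leq\theta^{-2}$, $\|\psi\|_{C^s}\leq C$ and $\max_{i\in V_1}\|\hat X_i-\psi(Z_i)\|\leq C\sigma$. Moreover, $\|\psi(x)-\psi(y)\|\geq c\|x-y\|$ on a fixed neighbourhood of $\Z$ in $\Zt$.
\end{lem}

\begin{proof}
Write $\theta=t^{d+2}$. Until $t$ is fixed, the constants do not depend on it. Let $\mat P_0=(\rho f(Z_j,Z_k))_{j,k\in V_0}$. The matrix Bernstein inequality \cite{tropp} gives $\|\mat A_0-\mat P_0\|\leq C\sqrt{n\rho\log n}\leq\theta m\rho$ with high probability. Since $\|\mat P_0\|_{\mathrm F}\leq m\rho$, Weyl's inequality gives $p\leq\theta^{-2}$. Also $\|(\mat I-\mat V\mat V^\top)\mat P_0\|\leq3\theta m\rho$.

For $x\in\Z$ let $f_x=(f(x,Z_j))_{j\in V_0}$, and let $S=\{j\in V_0:\|Z_j-x\|\leq t^2\}$. Then $|S|\geq cmt^{2d}$, and $f_x$ is entrywise within $Ct^2$ of $\mat P_0\mat 1_S/(\rho|S|)$. Hence
\begin{equation}\label{eq:residual}
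\|(\mat I-\mat V\mat V^\top)f_x\|\leq Ct^2\sqrt m+3\theta m|S|^{-1/2}\leq Ct^2\sqrt m .
\end{equation}

For distinct $x,y\in\Z$ put $g_{xy}=(f_x-f_y)/\|x-y\|$. Its entries are values of a function which is bounded by $C$, is $C$-Lipschitz, and has magnitude at least $\Lambda^{-1}$ somewhere on $\Z$. So $\|g_{xy}\|\geq c\sqrt m$ by \eqref{eq:counts}. If $\|x-y\|<t$, this function is within $Ct$ of a directional derivative of $f$ in its first argument at $x$. It follows that $g_{xy}$ is entrywise within $Ct$ of $g_{x'y'}$ for some $x',y'\in\Z\cap B(x,t)$ with $\|x'-y'\|\geq ct$. Thus \eqref{eq:residual} gives $\|(\mat I-\mat V\mat V^\top)g_{xy}\|\leq Ct\sqrt m$ for all $x\neq y$.

Each column of $\sqrt m\,\mat V$ has squared norm $m$, so the entries removed from it have total magnitude at most $m\theta^2$. Therefore
\[
\frac{\|\psi(x)-\psi(y)\|}{\|x-y\|}=\frac{\|\mat W^\top g_{xy}\|}{m}
\geq\frac{\|\mat V^\top g_{xy}\|}{\sqrt m}-C\sqrt p\,\theta^2\geq c-Ct .
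\]
Fix $t$ small enough that this is at least $c/2$.

The entries of $\mat W$ are bounded, so $\|\psi\|_{C^s}\leq C$. The lower bound extends to a neighbourhood of $\Z$, by Taylor's theorem for nearby pairs and by continuity for the others. Finally, conditionally on the positions and $\mat A_0$, Bernstein's inequality bounds $\hat X_i-\psi(Z_i)$ as claimed.
\end{proof}

From now on we condition on all the positions and on the entries of $\mat A$ with an index in $V_0$, and assume the conclusions of Lemma~\ref{lem:embed}. The charts, of which there are $O(1)$, and the weights are then fixed. The variables $\mat E^{ij}=\mat A^{ij}-\rho f(Z_i,Z_j)$, for $i<j$ in $V_1$, are independent and centred.

\begin{lem}\label{lem:charts}
In each chart, $z\mapsto\Pi(\psi(z)-o)$ has a local inverse $\zeta:B(0,2R)\to\Zt$ with bounded $C^s$ norm and bi-Lipschitz constant. Its image contains every $z\in\Z$ with $\|\psi(z)-o\|\leq3R/2$. For $i\in I$, the points $U_i=\zeta^{-1}(Z_i)$ satisfy $\|U_i-\hat U_i\|\leq C\sigma$. Within distance $h$ of $\Omega$ the weights are well defined, and for each fixed $k\geq0$,
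\begin{equation}\label{eq:weights}
\|\nabla^kw_i(u)\|=O(\nu^{-1}h^{-k})\,\mat 1\{\|u-\hat U_i\|\leq5h\}.
\end{equation}
\end{lem}

\begin{proof}
Let $o=\hat X_{i_0}$ and consider the tangent plane of $\psi(\Zt)$ at $\psi(Z_{i_0})$. The vectors $\hat X_i-o$, $i\in I$, have normal components $O(R^2+\sigma)=O(R^2)$. By the interior ball property and \eqref{eq:counts}, their mean square in each unit tangent direction is at least $cR^2$. Their second moment matrix is within $O(R^3)$ of its tangential part. By the Davis--Kahan theorem, the row space of $\Pi$ makes an angle $O(R)$ with the tangent plane. For small $R$, the inverse function theorem gives the claims about $\zeta$, together with $\|\psi(\zeta(u))-o\|\leq1.1\|u\|+C\sigma$. Also $U_i-\hat U_i=\Pi(\psi(Z_i)-\hat X_i)$.

Let $u$ be within $h$ of $\Omega$, and choose $i$ with $\|u-\hat U_i\|\leq2h$. The ball $B(U_i,h)$ contains a ball $B'$ of radius $ch$ with $\zeta(B')\subset\Z$, and every node of $V_1$ positioned in $\zeta(B')$ belongs to $I$. For a unit vector $b$, the polynomial $b^\top P((\cdot-u)/h)$ has magnitude at least $c$ on some ball of radius $c'h$ inside $B'$. This follows from equivalence of norms on polynomials of bounded degree and a bound on the gradient. If $C_1$ is large, that ball contains at least $c\nu$ of the points $\hat U_j$. Hence $\mat M(u)\succeq c\mat I$. The upper bound in \eqref{eq:counts} gives $\|\nabla^k\mat M\|=O(h^{-k})$, and \eqref{eq:weights} follows. These constants do not grow with $C_1$.
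\end{proof}

Put
\[
\xi=h^{\alpha-\beta/2},\qquad \ell=h^{1-\beta}.
\]
Since $0<\beta\leq\min\{1,\alpha/2\}$, the number $\xi$ is small, $h\leq\ell\leq1$, and
\begin{equation}\label{eq:scales}
\frac{\sqrt{\log n/\rho}}{\nu h^2}\leq\xi,\qquad
\xi\sqrt h\leq\xi\sqrt{h/\ell}=h^\alpha,\qquad
\xi^2\ell/h\leq h^\alpha .
\end{equation}
The first inequality follows from \eqref{eq:tuning}, and it implies $\rho\nu^2\geq\log n$. Suppose that fixed coefficients $a_{ij}$ have magnitude at most $a/(\nu h)^2$, and that $O(k\nu^2)$ of them are nonzero, where $k\geq1$. Then Bernstein's inequality gives, with high probability,
\begin{equation}\label{eq:bernstein}
\Bigl|\rho^{-1}\sum_{i\neq j}a_{ij}\mat E^{ij}\Bigr|\leq Ca\xi\sqrt k .
\end{equation}

In a chart, let $F(x,y)=f(\zeta(x),\zeta(y))$ and write $\mat H_x=\partial_x\partial_yF(x,x)$. By the chain rule this is the true metric in the coordinates $\zeta$. It has bounded $C^\alpha$ norm and its eigenvalues lie in $[c,C]$.

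Take a smooth cut-off $\chi$ which equals $1$ within distance $h/2$ of $\Omega$, is supported within distance $h$ of $\Omega$, and has $\|\nabla^k\chi\|=O(h^{-k})$. Define
\[
T(u)=u+\chi(u)\sum_{i\in I}w_i(u)(U_i-\hat U_i).
\]
Then $\|\nabla^k(T-\mathrm{id})\|=O(\sigma h^{-k})$. For large $C_1$ the Jacobian $T'$ is within $1/2$ of the identity, so $T$ is a diffeomorphism of $\R^d$. The functions $\tilde w_i=(\chi w_i)\circ T^{-1}$ are supported in $B(U_i,6h)$ and satisfy $\|\nabla^k\tilde w_i\|=O(\nu^{-1}h^{-k})$. Define the noise field
\[
\mat N_x=\rho^{-1}\sum_{i\neq j}\mat E^{ij}\,\nabla\tilde w_i(x)\nabla\tilde w_j(x)^\top .
\]

\begin{lem}\label{lem:coords}
With high probability, in every chart and for all $u$ at distance less than $h/2$ from $\Omega$,
\[
\hat{\mat H}_u=T'(u)^\top\bigl\{\mat H_{T(u)}+\mat N_{T(u)}+O(\epsilon)\bigr\}T'(u),
\qquad
\hat\psi(u)=\psi(\zeta(T(u)))+O(\epsilon).
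\]
\end{lem}

\begin{proof}
Near $u$ we have $T=\sum_iw_iU_i$, because the weights reproduce linear functions. We also have $\nabla w_i(u)=T'(u)^\top\nabla\tilde w_i(T(u))$, so the off-diagonal noise contributes $T'^\top\mat N_{T(u)}T'$ to $\hat{\mat H}_u$.

By \eqref{eq:counts} and \eqref{eq:bernstein}, each filled-in entry satisfies $\mat A^{ii}/\rho=f(Z_i,Z_i)+O(h+\xi h^2)$. These errors contribute $O(h/(\nu h^2))=O(\xi h)=O(\epsilon)$.

What remains is $\sum_{i,j}F(U_i,U_j)\nabla w_i\nabla w_j^\top$. Expand $F$ about $(u,u)$ to degree $\lceil s\rceil-1$. Since $\sum_i\|\nabla w_i\|\leq C/h$, the remainder contributes $O(h^{s-2})$. For multi-indices $k,l$, the monomial $(x-u)^k(y-u)^l$ contributes $m_km_l^\top$, where
\[
m_k=\sum_i(U_i-u)^k\,\nabla w_i(u).
\]
We have $m_0=0$, and the $m_k$ with $|k|=1$ are the gradients of the components of $T$. If $|k|\geq2$, differentiating the reproduction identity gives $\sum_i(\hat U_i-u)^k\nabla w_i(u)=0$. Hence $m_k=O(\sigma h^{|k|-1}/h)=O(\sigma)$. The sum therefore equals $T'^\top\mat H_uT'+O(\epsilon)$. Moreover $\mat H_u-\mat H_{T(u)}=O(\sigma^{\min\{1,\alpha\}})=O(\epsilon)$, and $T'$ has a bounded inverse. This proves the first claim.

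For the second, $\hat X_i=\psi(\zeta(\hat U_i))+O(\sigma)$. Polynomial reproduction gives $\hat\psi(u)=\psi(\zeta(u))+O(\sigma+h^s)$, and $T(u)=u+O(\sigma)$.
\end{proof}

The noise $\mat N$ can be much larger than $h^\alpha$. The next lemma shows that it nevertheless creates no significant short cuts.

\begin{lem}\label{lem:shortcut}
With high probability, in every chart, $\sup_x\|\mat N_x\|\leq C\xi$ and the following holds. If a Lipschitz path in $B(0,R)$ has end-points $x_0,x_1$ and length $S$ in the metric $\mat H+\mat N$, then
\[
D(\zeta(x_0),\zeta(x_1))\leq S+C(1+S)h^\alpha .
\]
\end{lem}

\begin{proof}
Derivatives of $\mat N$ of any fixed order are bounded by a power of $n$. Applying \eqref{eq:bernstein} on a grid of polynomial size thus gives $\|\mat N\|\leq C\xi$ and $\|\nabla\mat N\|\leq C\xi/h$ everywhere.

Let $\bar{\mat H}$ be the convolution of $\mat H$ with a smooth, even, compactly supported probability density at scale $h^{\max\{1,\alpha/2\}}$. On $B(0,3R/2)$,
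\[
\|\bar{\mat H}-\mat H\|\leq Ch^\alpha,\qquad\|\nabla\bar{\mat H}\|\leq C/\ell,\qquad\|\nabla^2\bar{\mat H}\|\leq C/\ell^2,
\]
and the third derivatives are bounded by a power of $n$. Replacing $\mat H$ by $\bar{\mat H}$ changes lengths by a factor $1+O(h^\alpha)$. So we may take $S$ to be the length in $\bar{\mat H}+\mat N$, and it suffices to bound the $\bar{\mat H}$-distance $\bar D$ between $x_0$ and $x_1$ in $B(0,3R/2)$.

\emph{Short geodesics.} The Christoffel symbols of $\bar{\mat H}$ are $O(1/\ell)$ and their derivatives are $O(1/\ell^2)$. Let $x,y\in B(0,5R/4)$ with $\|x-y\|\leq c_0\ell$, where $c_0$ is a small constant. The contraction principle, applied to the geodesic equation and its linearisation with fixed end-points, shows that the minimising geodesic $\gamma_{xy}:[0,1]\to\R^d$ is unique, is smooth in $(x,y)$, and satisfies
\begin{equation}\label{eq:geodesic}
\|\dot\gamma_{xy}-(y-x)\|\leq C\|x-y\|^2/\ell,\qquad
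\|\partial_y\dot\gamma_{xy}-\mat I\|\leq C\|x-y\|/\ell .
\end{equation}
With $\gamma=\gamma_{xy}$, define the symmetric functions
\[
e(x,y)=\int_0^1\langle\dot\gamma,\bar{\mat H}_\gamma\dot\gamma\rangle,\qquad
q(x,y)=\int_0^1\langle\dot\gamma,\mat N_\gamma\dot\gamma\rangle .
\]
The first is the squared $\bar{\mat H}$-distance. Its gradient in $y$ is $2\bar{\mat H}_y\dot\gamma_{xy}(1)$, so by \eqref{eq:geodesic} its Hessian in $y$ is $2\bar{\mat H}_y+O(c_0)\succeq c\mat I$. The function $z\mapsto e(x,z)+e(z,y)$ is minimised at the midpoint $\bar z=\gamma_{xy}(1/2)$. Consequently, if $x,y,z\in B(0,R)$ are within a small multiple of $c_0\ell$ of each other,
\begin{equation}\label{eq:midpoint}
2e(x,z)+2e(z,y)\geq e(x,y)+c\|z-\bar z\|^2,
\qquad
2q(x,\bar z)+2q(\bar z,y)=q(x,y).
\end{equation}

\emph{Noise along short geodesics.} We have $q(x,y)=\rho^{-1}\sum_{i\neq j}a_{ij}\mat E^{ij}$, where
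\[
a_{ij}=\int_0^1\langle\nabla\tilde w_i(\gamma),\dot\gamma\rangle\langle\nabla\tilde w_j(\gamma),\dot\gamma\rangle .
\]
Put $t=\|x-y\|$ and $k=1+t/h$. By \eqref{eq:geodesic}, $\gamma$ spends time $O(1/k)$ in the support of each $\tilde w_i$, and only $O(k\nu^2)$ pairs contribute. Thus
\[
|a_{ij}|\leq\frac{Ct^2}{k(\nu h)^2},\qquad
\|\nabla_ya_{ij}\|\leq\frac{C(t+t^2/h)}{k(\nu h)^2}=\frac{Ct}{(\nu h)^2}.
\]
The derivatives of $q$ up to order two are bounded by a power of $n$, since the second variations of $\gamma$ solve the same linearised equation with polynomially bounded forcing. We may therefore apply \eqref{eq:bernstein} on a grid of polynomial size. With high probability, whenever $h^{2+\alpha}\leq t\leq c_0\ell$ and $\|x-y\|\leq t$,
\begin{equation}\label{eq:q}
|q(x,y)|\leq C\xi t^2(1+t/h)^{-1/2},\qquad
\|\nabla_yq(x,y)\|\leq C\xi t(1+t/h)^{1/2}.
\end{equation}
Here we used that both bounds increase with $t$. The rest of the proof is deterministic.

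\emph{Dyadic refinement.} The claim is immediate if $S\leq h^\alpha$, so assume otherwise. Parametrise the path as $(\eta_t)_{t\in[0,S]}$, with unit speed in $\bar{\mat H}+\mat N$. Let $t_0=S/\lceil S/(c_1\ell)\rceil$, where $c_1$ is a small multiple of $c_0$. Put $t_j=2^{-j}t_0$, and let $J$ be the first index with $t_J\leq h^{1+\alpha}$. Define
\[
\mathcal E_j=\frac1{t_j}\sum_{k=1}^{S/t_j}(e+q)(\eta_{(k-1)t_j},\eta_{kt_j}).
\]
Passing from level $j$ to level $j+1$ inserts a point $z$ between each pair of consecutive points $x,y$. By \eqref{eq:midpoint} and \eqref{eq:q},
\begin{align*}
2(e+q)(x,z)+2(e+q)(z,y)-(e+q)(x,y)
&\geq c\|z-\bar z\|^2-C\xi t_j(1+t_j/h)^{1/2}\|z-\bar z\|\\
&\geq-C\xi^2t_j^2(1+t_j/h).
\end{align*}
Hence $\mathcal E_{j+1}\geq\mathcal E_j-CS\xi^2(1+t_j/h)$. Since $J\leq C\log(1/h)\leq C\ell/h$, summing over $j$ and using \eqref{eq:scales} gives
\[
\mathcal E_0\leq\mathcal E_J+CSh^\alpha .
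\]
The metric $\bar{\mat H}+\mat N$ is $C/h$-Lipschitz, so it varies by $O(h^\alpha)$ over a step at level $J$. With \eqref{eq:geodesic}, this bounds each summand of $\mathcal E_J$ by $(1+Ch^\alpha)t_J^2$. Thus $\mathcal E_J\leq(1+Ch^\alpha)S$.

At level $0$, the triangle and Cauchy--Schwarz inequalities and \eqref{eq:q} give
\[
\mathcal E_0\geq\bar D^2/S-CS\xi\sqrt{h/t_0}.
\]
Either $t_0\geq c_1\ell/2$, or $t_0=S\leq1$. In both cases \eqref{eq:scales} bounds the last term by $C(1+S)h^\alpha$. We conclude that $\bar D^2/S\leq S+C(1+S)h^\alpha$, and the lemma follows from $2\bar D\leq\bar D^2/S+S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the conclusions of Lemmas~\ref{lem:embed}--\ref{lem:shortcut}, and let $i,j\in V_1$. By Lemma~\ref{lem:coords}, $\hat{\mat H}$ is uniformly positive definite on $\Omega$. The $\hat{\mat H}$-length of a path agrees, up to a factor $1+O(\epsilon)$, with the $(\mat H+\mat N)$-length of its image under $T$.

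\emph{No route is too cheap.} Consider a route with paths of $\hat{\mat H}$-lengths $S_1,\ldots,S_k$, and map each path into $\Zt$ by the relevant $\zeta\circ T$. By Lemma~\ref{lem:shortcut}, the ends of the $l$th image are at distance at most $(1+C\epsilon)S_l+C\epsilon$. By Lemmas~\ref{lem:embed} and~\ref{lem:coords}, each of the $k+1$ gaps spans a distance of at most $C(1+C_2)\epsilon$. If $C_3$ is large, the triangle inequality shows that $\mat D^{ij}$ is at most $1+C\epsilon$ times the cost. Since $\mat D^{ij}\leq C$, we obtain $\hat{\mat D}^{ij}\geq\mat D^{ij}-C\epsilon$.

\emph{Some route is cheap enough.} By Assumption~\ref{a:convex} there is a shortest path in $\Z$ from $Z_i$ to $Z_j$, which we choose without reference to the noise. Cut it into $O(1)$ arcs, each mapped by $\psi$ to within $R/4$ of a centre. In that chart write the arc as $(x_t)_{t\in[0,S]}$, with unit speed in $\mat H$. By \eqref{eq:counts}, and as $C_1$ is large, $T^{-1}(x_t)$ lies in $B(0,R/3)$ and within $h/2$ of some $\hat U_k$, hence in $\Omega$. If $C_2$ is large, Lemma~\ref{lem:coords} shows that these paths form a route. Since $\sqrt{1+v}\leq1+v/2$, the $\hat{\mat H}$-length of $T^{-1}(x_t)$ is at most
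\[
S+C\epsilon+\frac12\int_0^S\langle\dot x_t,\mat N_{x_t}\dot x_t\rangle\dd t .
\]
A shortest path spends time $O(h)$ in any ball of radius $6h$, and is covered by $O(1/h)$ such balls. So \eqref{eq:bernstein} applies with $a=O(h)$ and $k=O(1/h)$, and bounds the integral by $C\xi\sqrt h\leq Ch^\alpha$. A union bound over pairs and arcs gives $\hat{\mat D}^{ij}\leq\mat D^{ij}+C\epsilon$ for all $i,j\in V_1$. As $\epsilon\leq Cr_n$, the bound follows on taking the three choices of $V_0$.

\emph{Computation.} Restrict the paths to polygons whose vertices lie in $\Omega\cap n^{-5}\mathbb Z^d$ and whose steps have length at most $n^{-3}$. Measure each step using $\hat{\mat H}$ at its midpoint. By \eqref{eq:weights}, $\|\nabla\hat{\mat H}\|\leq C\rho^{-1}h^{-3}\leq Cn^2$, so this has relative error $O(1/n)$. These polygons stay in the region where Lemma~\ref{lem:coords} holds, and they approximate the route constructed above to within $O(1/n)$ in position and cost. Both bounds therefore persist. The minimisation is now a shortest path problem on a graph of polynomial size.
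\end{proof}

\subsection{Supporting results and proof of Theorem~\ref{thm:lower}}

Identify a small patch of $\Z$, away from any boundary, with $B(0,7)\subset\R^d$. Choose a smooth embedding $\Psi$ of $\Zt$ in a Euclidean space such that $\Psi(x)=(x,0)$ on the patch. In case (b), take the coordinates and $\Psi$ to be the same similarity of $\R^d$. In case (a), take
\[
\Psi=(\chi_1x,\ (1-\chi_0)\Psi_0,\ 1-\chi_0).
\]
Here $\Psi_0$ is the given embedding, and $\chi_0,\chi_1$ are cut-offs supported in a larger coordinate patch, with $\chi_0=1$ on $B(0,7)$ and $\chi_1=1$ near the support of $\chi_0$. Fix $\mu$ satisfying Assumption~\ref{a:density} and proportional to Lebesgue measure on $B(0,7)$.

All the kernels below have the form
\begin{equation}\label{eq:family}
f_g(x,y)=\tfrac12+\kappa^2\{\langle\Psi(x),\Psi(y)\rangle+g(x,y)\}.
\end{equation}
The constant $\kappa>0$ is small. The perturbation $g$ is nonnegative definite, is supported inside $B(0,7)^2$, has bounded $C^s$ norm, and has $C^1$ norm tending to zero. Then $f_g$ is nonnegative definite and takes values in $[1/4,3/4]$.

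For large $\Lambda$ these kernels belong to $\mathcal F$. Assumption~\ref{a:smooth} holds because $g$ can only increase the metric. Assumption~\ref{a:sep} holds for $g=0$, because $v\mapsto\max_{z\in\Z}|\langle v,\Psi(z)\rangle|$ is a norm on the span of $\Psi(\Z)$, and it survives perturbations which are small in $C^1$. In case (b), Assumption~\ref{a:convex} holds because the metric is Euclidean on and outside $\partial\Z$, so projecting a path onto $\Z$ cannot lengthen it.

We measure distances in units of $\kappa$, so that the metric is $\mat I$ on the patch when $g=0$. All our metrics lie between $\mat I$ and $2\mat I$ there. Hence shortest paths between points of $B(0,2)$ stay in $B(0,5)$. We repeatedly use that, for $v,v'\in[1/4,3/4]$, the Kullback--Leibler divergence between $\mathrm{Bernoulli}(\rho v)$ and $\mathrm{Bernoulli}(\rho v')$ is at most $C\rho(v-v')^2$.

Call an error $\delta$ \emph{unavoidable} if, for all large $n$, every estimator has $\max_{i,j}|\hat{\mat D}^{ij}-\mat D^{ij}|\geq c\delta$ with probability at least $c$ under some kernel of the form \eqref{eq:family}. In this subsection $h$ is a free parameter.

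\begin{lem}\label{lem:local}
The error $\sigma$ is unavoidable, even if it is known that $g=0$.
\end{lem}

\begin{proof}
Let $\delta=c\sigma$. Divide a box in $B(0,1)$, of volume bounded below, into an even number of slabs of width $\delta$ orthogonal to the first basis vector $e_1$. Pair adjacent slabs, and pair their points by translation. Let $S$ consist of the first $\lfloor n^{1/4}\rfloor$ nodes which fall in the box. Reveal $S$, the positions of all other nodes, and the pair of points containing $Z_i$ for each $i\in S$. What remains hidden is one independent fair bit for each $i\in S$.

With probability tending to one, $S$ exists and some revealed position lies in $B(\frac32e_1,\frac14)$. Its distances to the two points of any pair differ by at least $c\delta$. An estimator whose error is a small multiple of $\delta$ therefore recovers every bit.

Generate the edges within $S$ as if all the bits were zero. This costs a divergence of at most $C|S|^2\rho\delta^2\to0$. The bits now give $|S|$ independent testing problems, each with divergence at most $Cn\rho\delta^2\leq\frac18\log n$. By the Bretagnolle--Huber inequality \cite[Lemma~2.6]{tsybakov}, each has Bayes error at least $n^{-1/8}/4$. The probability of recovering every bit is thus at most $(1-n^{-1/8}/4)^{|S|}+o(1)\to0$.
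\end{proof}

The next lemma supplies random paths which rarely meet. Part (ii) follows the ideas of \cite{BPP,HM}.

\begin{lem}\label{lem:paths}
For small $h$ there is a random function $\gamma:[0,1]\to[-1,1]$, with Lipschitz constant at most $h^{\alpha/2}/2$, with the following property. If $\gamma'$ is an independent copy and $L$ is the measure of $\{t:|\gamma(t)-\gamma'(t)|\leq20h\}$, then $\mathbb Ee^{\lambda L}\leq2$, where
\[
\text{(i) }\ \lambda=\tfrac12\log(1/h)\ \text{ if }\alpha\geq2,\qquad
\text{(ii) }\ \lambda=ch^{\alpha/2-1}/\log^2(1/h)\ \text{ if }\alpha<2 .
\]
\end{lem}

\begin{proof}
For (i), let $\gamma$ be a constant drawn uniformly from $[-1,1]$. Then $\mathbb Ee^{\lambda L}\leq1+20he^\lambda\leq2$.

For (ii), let $J=\lceil\log_2(1/h)\rceil$. Attach an independent uniform variable $Y_Q\in[-1,1]$ to each dyadic interval $Q\subset[0,1]$ of length at least $2^{-J}$. Set $\gamma(0)=0$ and
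\[
\dot\gamma=\frac{h^{\alpha/2}}{2(J+1)}\sum_QY_Q\mat 1_Q .
\]
Let $\mathcal G_t$ be generated by $\gamma'$ and by the $Y_Q$ for which $Q$ starts no later than $t$. If $u\geq4h$ and $t+u\leq1$, then $(t,t+u]$ contains one of the intervals $Q$ with length at least $u/4$. Given $\mathcal G_t$, the variable $\gamma(t+u)$ therefore has density at most $CJh^{-\alpha/2}/u$. So the conditional expectation of the contribution to $L$ from times after $t$ is at most
\[
4h+\int_{4h}^1\frac{CJh^{1-\alpha/2}}{u}\dd u\leq CJ^2h^{1-\alpha/2}=:L_0 .
\]
Write $L^k$ as $k!$ times an integral over ordered times, and condition successively. This gives $\mathbb EL^k\leq k!L_0^k$, and hence $\mathbb Ee^{L/(2L_0)}\leq2$.
\end{proof}

Fix a smooth radial function $b$, supported in $B(0,1)$, with $\int b=0$ and $\int\nabla b\nabla b^\top=\mat I$. For measurable $S\subset B(0,6)$ define
\begin{equation}\label{eq:bumps}
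g_S(x,y)=h^{s-d}\int_Sb\Bigl(\frac{x-z}h\Bigr)b\Bigl(\frac{y-z}h\Bigr)\dd z .
\end{equation}
This kernel is nonnegative definite and its $k$th derivatives are $O(h^{s-k})$, so it is admissible in \eqref{eq:family}. The resulting metric at $x$ is $(1+h^\alpha)\mat I$ if $B(x,h)\subset S$, and is $\mat I$ if $B(x,h)$ misses $S$.

\begin{lem}\label{lem:trail}
Even if all the positions are revealed, the error $h^\alpha$ is unavoidable, where
\[
h^{2s+2d-\beta}=\frac{c\log n}{n^2\rho}\quad\text{if }s\geq4,\qquad
h^{2s+2d-\beta}=\frac{c}{n^2\rho\log^2n}\quad\text{if }s<4 .
\]
\end{lem}

\begin{proof}
For large $n$ we have $h\geq n^{-1/(d+2)}$ and $\log(1/h)\asymp\log n$. Fix positions satisfying \eqref{eq:counts}. The null kernel $f^0$ uses \eqref{eq:bumps} with $S=B(0,6)$. For $\gamma$ as in Lemma~\ref{lem:paths}, the alternative $f^\gamma$ removes from $S$ all points within $3h$ of the curve $t\mapsto(t,\gamma(t),0,\ldots,0)$.

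Choose $Z_i$ and $Z_j$ within $h$ of the two ends of this curve. Adding an affine function of $t$ to the curve gives a path from $Z_i$ to $Z_j$ which stays within $h$ of it. The metric of $f^\gamma$ is $\mat I$ along this path, and its velocity is $Z_j-Z_i+(\dot\gamma-\int\dot\gamma)e_2$. Thus
\[
(\mat D^{ij})^2\leq\|Z_i-Z_j\|^2+h^\alpha/4\ \text{ under }f^\gamma,\qquad
(\mat D^{ij})^2=(1+h^\alpha)\|Z_i-Z_j\|^2\ \text{ under }f^0 .
\]
Since $\|Z_i-Z_j\|\geq1-2h$, the two distances differ by at least $ch^\alpha$. An estimator whose error is a small multiple of $h^\alpha$ therefore yields a test of $f^0$ against all the $f^\gamma$.

The difference $\Delta_\gamma=f^0-f^\gamma$ is $O(h^s)$. It vanishes at $(x,y)$ unless $\|x-y\|\leq2h$ and $x$ is within $4h$ of the curve. If a point is within $4h$ of the curves of both $\gamma$ and $\gamma'$, then $|\gamma-\gamma'|\leq20h$ on a nearby interval of length at least $h$. The set of such points is therefore covered by $O(L/h)$ balls of radius $O(h)$. By \eqref{eq:counts}, $\Delta_\gamma\Delta_{\gamma'}$ is nonzero at $O(n^2h^{2d-1}L)$ pairs of nodes.

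The $\chi^2$-divergence of the mixture over $\gamma$ from the null consequently satisfies
\[
1+\chi^2=\mathbb E\prod_{i<j}\Bigl\{1+\frac{\rho\,\Delta_\gamma\Delta_{\gamma'}}{f^0(1-\rho f^0)}(Z_i,Z_j)\Bigr\}
\leq\mathbb E\exp\bigl(Cn^2\rho h^{2s+2d-1}L\bigr).
\]
Our choice of $h$ makes $Cn^2\rho h^{2s+2d-1}\leq\lambda$ in both cases of Lemma~\ref{lem:paths}. So $\chi^2\leq1$, and the total variation distance is at most $1/2$. The two error probabilities of any test then sum to at least $1/2$. Averaging over the positions completes the proof.
\end{proof}

\begin{lem}\label{lem:oscillation}
The error $h^\alpha$ is unavoidable for $h=c(n\rho)^{-1/2}/\log^2n$.
\end{lem}

\begin{proof}
Take a Gevrey cut-off $\varphi:\R^d\to[0,1]$ which equals $1$ on $B(0,5)$, is supported in $B(0,6)$, and satisfies $|\partial_1^l\varphi|\leq C^l(l!)^2$ for all $l\geq1$. Here $\partial_1$ differentiates in the first coordinate. We compare $g=0$ with
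\[
g(x,y)=h^s\varphi(x)\varphi(y)\cos\{(x^{(1)}-y^{(1)})/h\}.
\]
The latter gives the metric $\mat I+h^\alpha e_1e_1^\top$ on $B(0,5)$. On the event that $Z_1\in B(0,\frac14)$ and $Z_2\in B(e_1,\frac14)$, which has probability at least $c$, the two values of $\mat D^{12}$ differ by at least $ch^\alpha$. It therefore suffices to show that the total variation distance between the two laws of $(\mat A,Z_1,Z_2)$ tends to zero.

Write $g(Z_i,Z_j)=h^s\langle Y_i,Y_j\rangle$, where $Y_i=\varphi(Z_i)(\cos\vartheta_i,\sin\vartheta_i)$ and $\vartheta_i=Z_i^{(1)}/h$, with $Y_i=0$ outside the patch. We remove the $Y_i$ in three steps.

\emph{Step 1: set $Y_1=Y_2=0$.} Given the positions, this costs a divergence of at most $Cn\rho h^{2s}\to0$.

\emph{Step 2: make the phases independent of the positions.} For $i=3,\ldots,n$ in turn, replace $\vartheta_i$ by an independent uniform angle. Condition on $(Z_j,Y_j)$ for all $j\neq i$. Only the $i$th row of $\mat A$ is affected. Given $Z_i=z$ and $\vartheta_i=\vartheta$, its law is
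\[
Q(z,\vartheta)=\bigotimes_{j\neq i}\mathrm{Bernoulli}\{\rho\,p_j(z,\vartheta)\},
\]
where $p_j\in[1/4,3/4]$ and, on the patch, $|\partial_1^lp_j|\leq C^l(l!)^2$ for $l\geq1$.

Let $G_0$ be $Q$ minus its average over $\vartheta$. It vanishes wherever $\varphi(z)=0$, and the replacement changes the law of the row by a constant multiple of $\int G_0(z,z^{(1)}/h)\dd z$. Let $G_{k+1}$ be the periodic antiderivative of $G_k$ in $\vartheta$ which has mean zero. Integrating by parts $k$ times in $z^{(1)}$ gives
\[
\int G_0(z,z^{(1)}/h)\dd z=(-h)^k\int(\partial_1^kG_k)(z,z^{(1)}/h)\dd z,
\]
where $\partial_1$ acts with $\vartheta$ held fixed. The right side has $\ell_1$ norm at most $C(2\pi h)^k\sup\|\partial_1^kQ\|_1$.

To bound this derivative, replace each $p_j(z+te_1,\vartheta)$ by its Taylor polynomial of degree $k$ in $t$. This does not change the $k$th derivative of $Q$ at $t=0$. For complex $t$ with $|t|=c/(k\sqrt{n\rho})$, each polynomial differs from its value at zero by at most $\sum_{l\geq1}(Ck|t|)^l\leq(n\rho)^{-1/2}$. For $v\in(0,1)$ and complex $\delta$, the Cauchy--Schwarz inequality gives
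\[
|v+\delta|+|1-v-\delta|\leq\Bigl\{1+\frac{|\delta|^2}{v(1-v)}\Bigr\}^{1/2}.
\]
So the resulting complex product measure has $\ell_1$ norm at most $(1+C/n)^{n/2}\leq C$. Cauchy's estimate now yields $\|\partial_1^kQ\|_1\leq C(Ck^2\sqrt{n\rho})^k$. With $k=\lceil2\log n\rceil$ and our choice of $h$, each replacement costs at most $Ce^{-k}\leq Cn^{-2}$. The total cost is $O(1/n)$.

\emph{Step 3: set the remaining $Y_i$ to zero.} Given the positions, the $Y_i$ are now independent and centred. Let $(Y_i')$ be a conditionally independent copy. As in Lemma~\ref{lem:trail}, the $\chi^2$-divergence from the model with $g=0$ satisfies $1+\chi^2\leq\mathbb Ee^\Xi$, where
\[
\Xi=\sum_{i<j}a_{ij}\langle Y_i\otimes Y_i',Y_j\otimes Y_j'\rangle,\qquad0\leq a_{ij}\leq C\rho h^{2s}.
\]
This is a sum of four quadratic forms with zero diagonal, each in independent centred variables bounded by $1$. Their Frobenius norms are at most $\delta_n=Cn\rho h^{2s}\to0$. The Hanson--Wright inequality \cite{RV} gives
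\[
\mathbb P(|\Xi|>t)\leq8\exp\bigl(-c\min\{t^2/\delta_n^2,\ t/\delta_n\}\bigr).
\]
Hence $\mathbb Ee^\Xi\to1$, uniformly in the positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $s\geq3$, Lemma~\ref{lem:local} gives the first term of \eqref{eq:rate}. If $s<3$, Lemma~\ref{lem:oscillation} gives it up to a factor $(\log n)^{5\alpha/2}\leq\log^3n$. Lemma~\ref{lem:trail} gives the second term, exactly if $s\geq4$ and otherwise up to a factor $(\log n)^{3\alpha/(2s+2d-\beta)}\leq\log n$. The larger of the two terms is at least $r_n/2$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:positions} and~\ref{prop:truncation}}

\begin{proof}[Proof of Proposition~\ref{prop:positions}]
Let $\mat Y\in\R^{n\times d}$ have the centred points $\Phi(Z_i)$ as its rows. Since $\Phi$ is bi-Lipschitz, $\Phi(\Z)$ has positive volume bounded below, and \eqref{eq:counts} shows that all singular values of $\mat Y$ are of order $\sqrt n$. By Theorem~\ref{thm:upper}, double-centring the squared entries of $\hat{\mat D}$ gives $\mat Y\mat Y^\top+\mat B$, where $\mat B$ has entries $O(r_n)$.

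Let $\mat S$ and $\mat U$ contain the $d$ leading eigenvalues and eigenvectors of this matrix. These eigenvalues are of order $n$, by Weyl's inequality. The output of multidimensional scaling is
\[
\mat U\mat S^{1/2}=\mat Y\mat L+\mat B\mat U\mat S^{-1/2},\qquad\mat L=\mat Y^\top\mat U\mat S^{-1/2}.
\]
Each row of $\mat B\mat U\mat S^{-1/2}$ is $O(r_n)$. Also $\mat L^\top\mat L=\mat I-\mat S^{-1/2}\mat U^\top\mat B\mat U\mat S^{-1/2}=\mat I+O(r_n)$, so $\mat L$ is within $O(r_n)$ of an orthogonal matrix.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:truncation}]
In \eqref{eq:family}, compare $g=0$ with $g=g_{B(0,6)}$. The range of the first kernel's integral operator consists of functions which are affine on the patch. Since $b$ is radial with integral zero, it is orthogonal to affine functions. The operator of $g_{B(0,6)}$ therefore annihilates that range. Its norm is at most
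\[
\sup_x\int|g_{B(0,6)}(x,y)|\,\mu(\mathrm dy)\leq Ch^{s+d}.
\]
With $h=c\tau^{1/(s+d)}$, the two kernels have the same eigenvalues and eigenspaces above $\tau$. For $x,y\in B(0,2)$ their distances are $\|x-y\|$ and $(1+h^\alpha)^{1/2}\|x-y\|$, in units of $\kappa$. These differ by at least $ch^\alpha$ whenever $\|x-y\|\geq1$.
\end{proof}

\end{document}
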